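\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\st}{\operatorname{st}}
\newcommand{\slow}{\mathrm{slow}}
\newcommand{\fast}{\mathrm{fast}}

\begin{document}

\title{On the complexity of finding pure Nash equilibria in SCAR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how hard it is to find a pure Nash equilibrium of the SCAR game $\Gamma_N(G|s_0,\gamma,\varepsilon)$ when the number $N$ of players is part of the input. The known trigger strategies construction solves $N$ zero-sum games of exponential size, one of which is EXPTIME-hard. We show that for $\varepsilon=0$ an equilibrium can be found in polynomial time on every graph. For $\varepsilon>0$ the problem is W[1]-hard in $N$ and, under the Exponential Time Hypothesis, cannot be solved in time $f(N)L^{o(N)}$ or $L^{o(\log L)}$, where $L$ is the input length. These lower bounds hold already on graphs in which every vertex has at least $N-1$ twins. On such graphs we give a matching $L^{O(\log L)}$ algorithm.
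\end{abstract}

\section{Introduction}

The game of \emph{selfish cops and adversarial robber} (SCAR), due to Konstantinidis and Kehagias \cite{KK1}, turns each of the $N-1$ cops of the classic cops and robber (CR) game \cite{NW,AF} into an independent player. The captor receives a share $1-\varepsilon$ of a discounted reward and his colleagues divide the rest. A Nash equilibrium (NE) is obtained from \emph{trigger strategies} \cite{TR,KK1}: whoever deviates is punished by all the others, who play optimally in an auxiliary zero-sum game against him. In \cite{KK2} the same authors determine when these strategies are positional, and find that much depends on whether $\varepsilon=0$.

A trigger strategy prepares a threat for every placement of all $N$ tokens on the graph $G=(V,E)$, so the construction handles about $N|V|^N$ states. Moreover, the auxiliary game against the robber is CR itself, which is EXPTIME-complete \cite{Kin}. \emph{Does an equilibrium really need threats this complicated?} The answer again depends on whether $\varepsilon=0$. Write $L$ for the input length and consider pure equilibria.

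\begin{enumerate}
\item If $\varepsilon=0$, a NE can be found with $O(N^3|V|^4)$ operations on every graph. Each of its threats moves at most one cop (Theorem \ref{thm:zero}).

\item Call $G$ \emph{roomy} if each vertex shares its closed neighborhood with at least $N-1$ others. On a roomy graph of diameter $d$, a NE can be found in time $L^{O(\log 2d)}$ for all $\gamma,\varepsilon$ (Theorem \ref{thm:upper}). Every graph becomes roomy when its vertices are replaced by $N$-cliques, which does not change the winner of CR.

\item Fix any efficiently computable choice of $\gamma$ and $\varepsilon>0$ with $O(N)$ bits. Then finding a NE is W[1]-hard in $N$, even on roomy graphs. Under the Exponential Time Hypothesis (ETH), neither the exponent $O(N)$ of the trigger construction nor the exponent $O(\log 2d)$ above can be lowered by more than a constant factor (Theorem \ref{thm:lower}).
\end{enumerate}

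To our knowledge the problem has not been studied before. The lower bounds for CR \cite{Mam,Kin,BPU} concern the best play of a team. An equilibrium need not exhibit such play, and item 1 shows that these bounds do not carry over. The hardness results of \cite{JMS} concern stationary equilibria of games whose states are listed explicitly. Closest in spirit is \cite{Borgs}, where equilibria of three-player repeated games are shown to be hard to find although the folk theorem describes them by threats.

\section{Preliminaries}

Graphs are finite, simple and undirected, and $G$ is connected. We write $N[v]$ for the closed neighborhood of $v$ and $\boxtimes$ for the strong product. Vertices with equal closed neighborhoods are \emph{twins}.

In $\Gamma_N(G|s_0,\gamma,\varepsilon)$ we have $N\ge3$, $\gamma\in(0,1)$ and $\varepsilon\in[0,\frac1{N-1}]$. The cops $C_1,\dots,C_{N-1}$ and the robber $R$ move in this cyclic order, one per time step. A move takes a token from its vertex $v$ to any vertex of $N[v]$. A \emph{round} ends with each move of $R$. A \emph{state} $s=(x^1,\dots,x^N,n)$ lists the locations of the tokens and the player to move. The \emph{capture time} $T$ is the first time at which $R$ shares a vertex with a cop. We assume that this is not so in the initial state $s_0$, and call the vertex of a cop in $s_0$ his \emph{home}.

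The robber's payoff is $-\gamma^T$. If $T=\infty$ all payoffs are $0$, and we put $\gamma^\infty=0$. If $k\le N-2$ cops are on the robber's vertex at time $T$, each of them gets $\frac{1-\varepsilon}{k}\gamma^T$ and each other cop gets $\frac{\varepsilon}{N-1-k}\gamma^T$. If all cops are there, each gets $\frac1{N-1}\gamma^T$. Put
\[
a=1-\varepsilon,\qquad b=\frac{\varepsilon}{N-2}.
\]
We use three immediate facts.
\begin{itemize}
\item Every cop's payoff lies in $[b\gamma^T,a\gamma^T]$.
\item If capture results from a cop's move, he gets $a\gamma^T$ and every other cop gets $b\gamma^T$.
\item For $R$, running into a cop is worse than any continuation after a noncapturing move.
\end{itemize}

All strategies are pure and may depend on the history. A profile is a NE if no player gains by changing only his own strategy. The input, of length $L$, consists of $G$, $s_0$ and rational $\gamma,\varepsilon$. To \emph{compute a NE} means to output its capture time, together with tables from which the move prescribed after any history is obtained in time polynomial in the sizes of the tables and of the history. Our lower bounds apply even if only the capture time is required.

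A \emph{restriction} of SCAR allows, at each noncapture state, only some nonempty set of moves. The following lemma records the cost of the trigger construction. It is proved in the Appendix.

\begin{lemma}\label{lem:trigger}
Suppose that the allowed moves at each state of a restriction can be listed in time polynomial in $L$, and that $Q$ states are reachable from $s_0$. Then a NE of the restriction can be computed in time polynomial in $Q$ and $L$. In particular, a NE of SCAR can be computed in time $|V|^{O(N)}L^{O(1)}$.
\end{lemma}

In \textsc{Multicolored Clique} we are given a graph $H$ with vertex partition $V_1,\dots,V_m$ and seek a clique with one vertex in each part. This problem is W[1]-hard in $m$, and under ETH it has no algorithm with running time $f(m)|V(H)|^{o(m)}$ for computable $f$; see \cite{CHKX} and \cite[Chapters 13--14]{Cygan}. We may assume that all parts are nonempty and, by adding a universal vertex as a new part, that $|V_1|=1$. ETH also implies that 3-SAT with $n$ clauses cannot be solved in time $2^{o(n)}$ \cite{IPZ}.

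\section{Analysis}

Section \ref{sec:zero} treats $\varepsilon=0$. For $\varepsilon>0$, Section \ref{sec:upper} gives the algorithm for roomy graphs and Section \ref{sec:lower} the lower bounds.

\subsection{Case $\varepsilon=0$}\label{sec:zero}

\begin{theorem}\label{thm:zero}
For every $G$, $N$ and $s_0$, one can compute with $O(N^3|V|^4)$ operations a profile which is a NE of $\Gamma_N(G|s_0,\gamma,0)$ for all $\gamma\in(0,1)$. On its play at most one cop leaves home. If a single player deviates, at most one cop other than that player leaves home.
\end{theorem}

\begin{proof}
For each cop $C_j$ we define a game $\Lambda_j$ between $C_j$, who moves freely, and an opponent who controls the other tokens subject to two rules. First, $R$ never runs into a cop. Second, the first of the other cops to leave home becomes the \emph{accomplice}; he moves freely, and the remaining cops stay at home forever. The aim of $C_j$ is to make the capture himself.

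A position of $\Lambda_j$ is a pair $(s,i)$, where $i$ is the index of the accomplice, or $0$ if there is none yet. There are $O(N^2|V|^3)$ positions, each with at most $|V|$ moves. Let $\theta_j(s,i)\le\infty$ be the least number of time steps within which $C_j$ can force a capture by himself. Backward search from his captures computes $\theta_j$ and optimal positional strategies for both sides with $O(N^2|V|^4)$ operations.

\smallskip\noindent\underline{I. The profile.}
The cops stay at home until some $C_j$ has the move at a state $s$ with $\theta_j(s,0)<\infty$. He then becomes the \emph{hunter} and follows his optimal strategy in $\Lambda_j$, while the other cops remain at home. The cops behave in this way whatever $R$ does.

The robber plays a best reply to this behavior. To find it, consider the digraph of the $O(N^2|V|^2)$ situations described by the hunter (if any), his location, the robber's location and the player to move. If a cycle is reachable, $R$ goes to it and follows it forever. Otherwise he follows a longest path.

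Suppose that a cop $C_i$ is the first to deviate.
\begin{enumerate}
\item[(a)] If there is a hunter $C_j$ with $j\ne i$, he continues with his strategy in $\Lambda_j$, treating $C_i$ as the accomplice. The robber and the remaining cops stay put.
\item[(b)] Otherwise all other players follow the opponent's optimal strategy in $\Lambda_i$.
\end{enumerate}
After any history not covered so far, the players stay put.

\smallskip\noindent\underline{II. No deviation is profitable.}
For $R$ this holds by construction. In case (a) the play remains a play of $\Lambda_j$, so $C_j$ captures and $C_i$ gets $b\gamma^T=0$. In case (b), let the deviation be made from the state $s$ at time $t$. Then $C_i$ gets at most $\gamma^{t+\theta_i(s,0)}$. If he is not the hunter, this is $0$. If he is the hunter, he gets at least this much by conforming.
\end{proof}

\subsection{Case $\varepsilon>0$: an algorithm for roomy graphs}\label{sec:upper}

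When $\varepsilon>0$, threat (a) fails, because a cop gains by hastening a colleague's capture. Many cops may therefore have to take part in the chase. We show that two at a time suffice, and send the others home.

\begin{theorem}\label{thm:upper}
If $G$ is roomy and has diameter $d$, then for all $s_0,\gamma,\varepsilon$ a NE of $\Gamma_N(G|s_0,\gamma,\varepsilon)$ can be computed in time $L^{O(\log 2d)}$, and hence in time $L^{O(\log L)}$.
\end{theorem}

Throughout this subsection $G$ is roomy. Let $\kappa(x,r)\le\infty$ be the number of moves that a lone cop at $x$, moving first, needs to catch a robber at $r$ in CR, with the convention $\kappa(x,x)=1$. Put $\kappa^*(x,r)=\max_{r'\in N[r]}\kappa(x,r')$. Then
\[
\kappa(x,r)=
\begin{cases}
1&\text{if }r\in N[x],\\
1+\min_{x'\in N[x]}\kappa^*(x',r)&\text{otherwise.}
\end{cases}
\]
These numbers are computable in polynomial time, and do not change when $r$ is replaced by a twin.

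At a noncapture state, let $k=\kappa(x^j,x^N)$ if $C_j$ moves before the next move of $R$, and $k=\kappa^*(x^j,x^N)$ otherwise. The \emph{deadline} $\delta_j$ is the time of the $k$-th next move of $C_j$, or $\infty$ if $k=\infty$. Every deadline is later than the current time, and finite deadlines of different cops are different. The recursion shows that noncapturing moves act as follows.
\begin{enumerate}
\item[(D1)] A move of another cop does not change $\delta_j$.
\item[(D2)] A move of $R$ does not increase $\delta_j$. Some noncapturing move preserves it, since $R$ can go to a twin, free of cops, of a vertex attaining $\kappa^*$.
\item[(D3)] A move of $C_j$ does not decrease $\delta_j$. He can capture exactly when $\delta_j$ is the time of his present move. Otherwise some move of his preserves $\delta_j$.
\end{enumerate}

The next lemma replaces the optimal threats of the auxiliary games.

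\begin{lemma}\label{lem:threat}
From any noncapture state, the players other than $C_j$ can jointly achieve the following, by strategies computable in polynomial time.
\begin{enumerate}
\item If $\delta_j=\infty$, they can prevent capture forever.
\item If $i\ne j$ and $t^*$ is the time of a move of $C_i$ with $\delta_i\le t^*<\delta_j$, they can ensure that $C_i$ captures exactly at time $t^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The robber makes noncapturing moves that preserve $\delta_j$. Then $\delta_j$ never decreases, so $C_j$ cannot capture before his present deadline. For part 1, all other cops stay put.

For part 2, the cops other than $C_i,C_j$ stay put. Cop $C_i$ preserves his own deadline until he is able to capture, which happens by time $t^*$. Whenever he is able to capture before $t^*$, he moves instead to a twin of the robber's vertex, distinct from that vertex. He is then able to capture at his next move as well. At time $t^*$ he captures.
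\end{proof}

Thus, on a roomy graph, some deadline is finite exactly when a single cop can guarantee that capture occurs. In the terminology of \cite{KK2}, this says that the state cop number is $1$.

Let $e\le\infty$ be the second smallest entry of the list $\delta_1,\dots,\delta_{N-1}$. A cop is \emph{active} if his deadline is finite and at most $e$. At most two cops are active. We define a restriction $\Gamma^\circ$ by allowing the following moves.
\begin{itemize}
\item The robber may make any noncapturing move.
\item An active cop may capture, or make any move after which his deadline is finite and at most the present value of $e$. By (D3) he has an allowed move.
\item An inactive cop takes one step toward home in a fixed shortest-path tree, or stays put if he is at home. This is not a capture, since a cop who can capture is active.
\end{itemize}
These rules depend only on the state, not on the time.

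\begin{lemma}\label{lem:mono}
In $\Gamma^\circ$, noncapturing moves never increase $e$, and those of cops do not change the set of active cops. Hence, from any noncapture state, every continuation in $\Gamma^\circ$ pays each cop at least $b\gamma^e$.
\end{lemma}

\begin{proof}
A move of $R$ increases no deadline. A cop's move changes only his own deadline and does not decrease it. If he is active, it remains finite and at most $e$. If he is inactive, it remains infinite or greater than $e$. This proves the first assertion. Since $e$ is later than the current time at every noncapture state, we get $T\le e$.
\end{proof}

\begin{lemma}\label{lem:extend}
Every NE of $\Gamma^\circ$ extends, by the threats of Lemma \ref{lem:threat}, to a NE of SCAR with the same play.
\end{lemma}

\begin{proof}
The players follow the given NE until somebody makes a forbidden move. If $R$ does so, he has run into a cop and the game is over. Suppose that $C_j$ does so. Let $e$ refer to the state before the move, and let $\delta_j'$ be his deadline after it.

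If $\delta_j'=\infty$, the others prevent capture and he gets $0$. Otherwise $e<\delta_j'<\infty$, so before the move two cops had deadlines at most $e$. If the deadline equal to $e$ belongs to a cop $C_i$ with $i\neq j$, put $t^*=e$. If it belongs to $C_j$, then $\delta_j'\ge e+N$. In that case let $C_i$ be the other active cop and $t^*$ the time of his move in the interval $(e,e+N)$. In both cases $\delta_i\le e\le t^*<\delta_j'$, and Lemma \ref{lem:threat} holds $C_j$ to $b\gamma^{t^*}\le b\gamma^e$.

By Lemma \ref{lem:mono}, a deviating cop would thus have done at least as well by using only allowed moves from that point on. The same is true of $R$. A deviation using only allowed moves is not profitable, by assumption.
\end{proof}

It remains to count states. The argument resembles the logarithmic bounds for cup games \cite{DS}.

\begin{lemma}\label{lem:count}
In every state of $\Gamma^\circ$ reachable from $s_0$, at most $8\lceil\log_2 2d\rceil+10$ cops are away from home.
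\end{lemma}

\begin{proof}
Call a move active if it is made by an active cop. By Lemma \ref{lem:mono}, a round contains at most two active moves. Consider a history ending at a state where $R$ has the move. The \emph{age} of a cop who is away is the number of moves he has made since he was last at home. Among these moves, each inactive one reduces his distance from home by $1$, and each active one increases it by at most $1$. So at least half of them are active.

A cop whose age lies in $[k,2k)$ has therefore made at least $k/2$ active moves in the last $2k$ rounds. These rounds contain at most $4k$ active moves, so there are at most $8$ such cops.

Now let a cop have age at least $2d$. Among his last $2d$ moves, the inactive ones outnumber the active ones by at most $d$, so at least $d/2$ are active. Again there are at most $8$ such cops.

Summing over $k=1,2,4,\dots$ gives at most $8\lceil\log_2 2d\rceil+8$ cops away from home. At most two more leave home during any round.
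\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A state is determined by the player to move, the location of $R$, and the list of the cops who are away, with their locations. By Lemma \ref{lem:count}, $\Gamma^\circ$ has $(N|V|)^{O(\log 2d)}$ reachable states. Apply Lemmas \ref{lem:trigger} and \ref{lem:extend}.
\end{proof}

\begin{remark}\label{rem:spe}
There is no such algorithm for subgame perfect equilibria. Take $\varepsilon=\frac1{N-1}$ and $\gamma=N^{-2}$. Then $a\gamma<b$, so every cop strictly prefers an earlier capture, whoever makes it. Let $\widehat T(s)$ be the optimal capture time from $s$ when the cops cooperate. By induction on $\widehat T(s)$, a subgame perfect equilibrium captures within $\widehat T(s)$ steps after any history ending at $s$. Since $R$ can secure $\widehat T(s_0)$, its capture time is exactly $\widehat T(s_0)$. Computing this time on $G\boxtimes K_N$, with the cops on one fixed vertex and for each location of $R$, decides whether $N-1$ cops win CR on $G$. By \cite{Kin} and the time hierarchy theorem, this cannot be done in quasi-polynomial time.
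\end{remark}

\subsection{Case $\varepsilon>0$: lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\gamma_N\in(0,1)$ and $\varepsilon_N\in(0,\frac1{N-1}]$ be rationals with $O(N)$ bits, computable in time polynomial in $N$. Consider the problem of finding the capture time of some pure NE of $\Gamma_N(G|s_0,\gamma_N,\varepsilon_N)$, where $G$ is roomy and has diameter $d$. This problem is W[1]-hard in $N$. Under ETH it cannot be solved in time
\[
f(N)\,L^{o(N)},\qquad f(d)\,L^{o(\log d)}\qquad\text{or}\qquad L^{o(\log L)},
\]
for any computable $f$.
\end{theorem}

An algorithm may return any equilibrium, including one in which the cops play badly. The reduction must therefore control all equilibria at once.

\begin{proposition}\label{prop:red}
Let $H$ have nonempty parts $V_1,\dots,V_m$, with $m\ge2$ and $|V_1|=1$. Let $N=m+1$ and $\varepsilon>0$, and let $M\ge4^m$ be an integer with $a\gamma^M<b$. In time polynomial in $M$ and $|V(H)|$ one can construct a roomy graph $G$ of diameter $\Theta(mM)$, a state $s_0$ and an integer $T_0$ such that, for every NE of $\Gamma_N(G|s_0,\gamma,\varepsilon)$,
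\[
T>T_0\iff H\text{ has a multicolored clique.}
\]
\end{proposition}

Here is the idea. By his moves the robber names vertices $v_1,\dots,v_m$ of $H$, in stages of geometrically decreasing length. At the start of stage $i$, cop $C_i$ becomes able to force capture alone, and much sooner than his predecessors. At equilibrium this compels him to walk to a place that records $v_i$. The later stages are too short for him to erase the record. If a later vertex is not adjacent to $v_i$, the record lets him capture sooner still.

\subsubsection{The construction}

\noindent\underline{I. Letters.}
Put $\rho_i=4^{m-i}$ and $\ell_i=3\rho_i$. Then
\begin{equation}\label{eq:len}
\ell_i-1\ge2\rho_i,\qquad \sum_{j>i}\ell_j=\rho_i-1,\qquad \sum_{j=1}^m\ell_j<M.
\end{equation}
The alphabet $\Sigma$ has letters $(v,k)$ of \emph{stage} $i$, for $v\in V_i$ and $1\le k\le\ell_i$, and a letter $\#$ of stage $m+1$. The stage of $\alpha$ is denoted by $\st(\alpha)$.

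Let $v\in V_i$. For $k<\ell_i$, the only \emph{successor} of $(v,k)$ is $(v,k+1)$. The successors of $(v,\ell_i)$ are the letters $(w,1)$ with $w\in V_{i+1}$ if $i<m$, and $\#$ if $i=m$. The \emph{block} of $v$ is the word $(v,1)\cdots(v,\ell_i)$.

For $1\le i\le m$, a pair of letters $(\alpha,\beta)$ is an \emph{$i$-fault} if
\[
\st(\alpha)=i\text{ and $\beta$ is not a successor of $\alpha$,}\qquad\text{or}\qquad\st(\alpha)>i\ge\st(\beta).
\]
A letter followed by a successor is never a fault, and neither is $(\#,\#)$.

\smallskip\noindent\underline{II. The public part.}
Choose a prime $p$ between $(3m+2)|\Sigma|$ and twice this number. Let $Z$ be the graph on $\mathbb F_p^2$ in which distinct vertices $(\xi,\eta)$ and $(\xi',\eta')$ are adjacent iff $\eta+\eta'=\xi\xi'$. This is a standard variant of the polarity graph of \cite{ERS}. Subtracting two such equations shows that distinct vertices have at most one common neighbor, and that vertices with different first coordinates are at distance at most $2$.

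Assign letters to the elements of $\mathbb F_p$, using each letter at least $3m+2$ times, and give each vertex of $Z$ the letter of its first coordinate. Every vertex then has at least $3m+1$ neighbors with each letter. The use of such graphs for evasion goes back to \cite{AF}. Letting them hide the robber from nearby cops is in the spirit of the simulation of protected edges in \cite{Mam}.

Put $B=6M(m+1)$ and $B_i=B-6Mi$ for $0\le i\le m$. Let $Y$ be the tree formed by $m+1$ paths from a vertex $o$: a \emph{trunk} of length $B$ ending at $y_0$ and, for $1\le i\le m$, a branch of length $B_i$ ending at $y_i$. The public part is $Z\boxtimes Y$. Its vertex $(z,y)$ has \emph{shadow} $z$, and its \emph{level} is the distance from $y$ to $y_0$ in $Y$.

\smallskip\noindent\underline{III. The private parts.}
Let $X_i$ be the tree formed by a center and one path of length $\rho_i$ from it for each $v\in V_i$. This path without the center is the \emph{leg} of $v$, and its far end is the \emph{tip} of $v$.

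A \emph{register} is a pair $q=(\mu,z)$ with $\mu\in\{\slow,\fast\}$ and $z\in Z$. The vertices of the private part $W_i$ are the tuples $(x,h,q^-,q)$, with $x\in X_i$, a \emph{height} $h\in\{0,\dots,M\}$, an \emph{old} register $q^-$ and a \emph{current} register $q=(\mu,z)$, subject to one condition:
\begin{enumerate}
\item[(V)] if $\mu=\slow$, then the letter of $z$ has stage at least $i$; and if this letter is $(v,\ell_i)$ with $v\in V_i$, then $x$ is the tip of $v$.
\end{enumerate}
Such a vertex has shadow $z$ and is called slow or fast according to $\mu$. Its level is $B+B_i$ if it is slow, and $B$ if it is fast.

Let $q=(\mu,z)$ and $q'=(\mu',z')$, and let $\alpha,\beta$ be the letters of $z,z'$. We join distinct vertices $(x,h,q^-,q)$ and $(x',h',q,q')$ of $W_i$ if $x'\in N[x]$, $|h-h'|\le1$, and one of the following holds.
\begin{enumerate}
\item[(E1)] $z'\in N[z]$ and $\mu'=\mu$.
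\item[(E2)] $z'\in N[z]$, $\mu'=\fast$, and $(\alpha,\beta)$ is an $i$-fault.
\item[(E3)] $\mu'=\slow$ and $\beta=(v,1)$ for some $v\in V_i$.
\item[(E4)] $\mu'=\fast$, $x$ is on the leg of some $v$, and $\beta=(w,1)$, where $w\in V_j$, $j>i$ and $vw\notin E(H)$.
\end{enumerate}
Going from the first vertex to the second is a \emph{forward} move. Edges are undirected, but a backward move just makes the old register current.

Finally, each vertex of $W_i$ with height $0$ and shadow $z$ has \emph{exit} edges. For all $z'\in N[z]$, they lead to $(z',y_i)$ if the vertex is slow, and to $(z',o)$ if it is fast. Note that the level changes by at most $1$ along public edges, exit edges and edges of type (E1).

\smallskip\noindent\underline{IV. The game.}
Call the resulting graph $G_0$. Every private vertex reaches the public part within $M+1$ steps, using (E1) and an exit edge. So $G_0$ is connected. Its diameter is $\Theta(mM)$ and its size is polynomial in $M$ and $|V(H)|$.

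Let $G=G_0\boxtimes K_N$, which is roomy. A cop can capture if his projection to $G_0$ is equal or adjacent to that of $R$, and he has not captured while the projections differ. We use no other facts about capture, so we describe all play in $G_0$.

Let $V_1=\{v_1\}$. Choose $z_1\in Z$ with letter $(v_1,1)$, and $z^*\notin N[z_1]$. In $s_0$ the robber is at $(z_1,y_0)$. Cop $C_i$ is in $W_i$, at the center of $X_i$ and at height $M$, with both registers equal to $(\fast,z^*)$. Cop $C_1$ moves first. Put $T_0=N(B+4M)$, the time at which round $B+4M$ ends.

During the first $M$ rounds, whatever the players do, $C_i$ stays in $W_i$ and $R$ stays in the trunk at level at most $M$. The \emph{letter of a round} is the letter of the robber's shadow at the start of that round. A cop \emph{locks} in a round if, after his move in it, his shadow equals the robber's. He locks slow or fast if the vertex he reaches is slow or fast.

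\subsubsection{Equilibria of the constructed game}

\begin{lemma}\label{lem:pursuit}
Suppose that $C_i$ has the move in a round $t\le M$ of the play of a NE.
\begin{enumerate}
\item If he is able to lock fast, the play ends in capture by round $B+4M$.
\item If the letter of the round is $(v,1)$ with $v\in V_i$, the play ends in capture by round $B+B_i+4M$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that $C_i$ alone can force capture at least $M$ rounds before the stated bound. Indeed, if the bound failed, this deviation would be profitable because $a\gamma^M<b$.

In case 1 he locks fast. In each later round he locks again by (E1), reducing his height by one. From height $0$ he exits, still locking, to a vertex over $o$.

In case 2 he locks slow by (E3), and descends in the same way while walking in $X_i$ to the tip of $v$. If the robber's letters make an $i$-fault during the descent, he locks fast by (E2) and continues as in case 1. As long as there is no such fault, the letters run through the block of $v$ and afterwards have stage greater than $i$. By \eqref{eq:len} he is at the tip when he answers the letter $(v,\ell_i)$. So (V) holds and the moves of type (E1) are available. If he is still slow at height $0$, he exits to a vertex over $y_i$ and walks down the branch to $o$, locking in every round.

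In both cases he is over $o$ by round $2M+1+B_1<B$. The robber is then still in the trunk, at a lower level. From now on $C_i$ captures if the two levels differ by at most one, and otherwise locks one level lower. This takes at most $B$ moves. Hence capture occurs by round $B+2M+1$ in case 1, and by round $B+B_i+2M+1$ in case 2.
\end{proof}

A move of $R$ from $(z,y)$ to $(z',y)$ with $z'\ne z$ is \emph{careful} if, for every cop, the following hold:
\begin{itemize}
\item $z'$ is not the $Z$-component of his old register, if he has one;
\item if his shadow $\zeta$ differs from $z$, then $z'\notin N[\zeta]$.
\end{itemize}
Each cop excludes at most three neighbors of $z$. So $R$ has a careful move to any letter he wishes. Such a move does not run into a cop. After it, no cop can lock by staying put or by moving backward. Hence:
\begin{enumerate}
\item[(L)] A cop who locks after a careful move either uses (E3) or (E4) forward, or else locked in the preceding round and uses (E1) or (E2) forward, an exit edge or a public edge.
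\end{enumerate}

\begin{lemma}\label{lem:escape}
Let $0\le i\le m$, and let $R$ have the move in a round $t\le M$ with letter $\alpha$. Suppose that, for every cop $C_j$ who locked in this round, he locked slow, $j\le i$, and $(\alpha,\#)$ is not a $j$-fault. Then $R$ can ensure that no capture occurs before round $B+B_i-M$.
\end{lemma}

\begin{proof}
The robber makes careful moves to the letter $\#$ forever, so his level stays at most $M$. No cop can lock by (E3) or (E4). By (L), a cop who locks in a later round has locked in every round since round $t$. He has not used (E2), since neither $(\alpha,\#)$ nor $(\#,\#)$ permits it. His level was at least $B+B_i$ in round $t$, and it falls by at most one per round. To capture he must lock at the robber's level.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
\underline{I. Suppose that $v_1,\dots,v_m$ is a multicolored clique.}
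The robber spells the blocks of $v_1,\dots,v_m$ by careful moves. He stops doing so in the last round of the block of $v_i$ if $i=m$, or if $C_i$ fails to lock in that round. By \eqref{eq:len} he stops before round $M$.

We claim that nobody locks fast up to and including the round in which he stops. In round $1$ a cop can lock only by (E3). Consider a first later round in which some $C_i$ locks fast. The robber has made no fault, so by (L) the move is of type (E4), and the letter is $(v_j,1)$ for some $j>i$. Since $R$ did not stop earlier, $C_i$ locked slow in the last round of the block of $v_i$. By (V) he was then at the tip of $v_i$. By \eqref{eq:len} he has made fewer than $\rho_i$ moves since, so he is still on the leg of $v_i$. But $v_iv_j\in E(H)$, so (E4) does not apply. This proves the claim.

Suppose that $R$ stops in the block of $v_i$. By the claim and (V), every cop who has just locked is slow and has index at most $i$. If $C_i$ is among them, then $i=m$. So passing to $\#$ is not a fault for any of them. By Lemma \ref{lem:escape}, applied with index $m$, the robber avoids capture before round $B+B_m-M=B+5M$. He can do so against all strategies of the cops. Hence every NE has $T>T_0$.

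\smallskip\noindent\underline{II. Suppose that some NE has $T>T_0$.}
Consider its play. By Lemma \ref{lem:pursuit}(1),
\begin{equation}\label{eq:nofast}
\text{no cop is able to lock fast in any of the first $M$ rounds.}
\end{equation}
We show by induction that the letters of the first rounds form the blocks of some vertices $v_1\in V_1,\dots,v_m\in V_m$. By \eqref{eq:len}, all rounds considered are among the first $M$.

Suppose that the blocks of $v_1,\dots,v_{i-1}$ are followed by a letter $(v_i,1)$ with $v_i\in V_i$. This is true for $i=1$. By Lemma \ref{lem:pursuit}(2), capture occurs by round $B+B_i+4M$.

Take any round $t<M$ whose letter $\alpha$ has stage $i$, and suppose that $C_i$ does not lock in it. By \eqref{eq:nofast} and (V), every cop $C_j$ who does lock is slow and has $j<i$. In particular $(\alpha,\#)$ is not a $j$-fault. By Lemma \ref{lem:escape}, the robber can postpone capture at least to round
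\[
B+B_{i-1}-M=B+B_i+5M.
\]
This deviation is profitable, a contradiction. So $C_i$ locks in round $t$. The next letter is then a successor of $\alpha$, since otherwise $C_i$ could lock fast by (E2) in round $t+1$.

It follows that the block of $v_i$ is completed and, if $i<m$, is followed by a letter $(v_{i+1},1)$ with $v_{i+1}\in V_{i+1}$. This completes the induction. It also shows that $C_i$ locks slow in the last round of the block of $v_i$, so that he is then at the tip of $v_i$.

Now let $i<j$. In the round with letter $(v_j,1)$, before his move, $C_i$ is still on the leg of $v_i$ by \eqref{eq:len}. If $v_iv_j\notin E(H)$, he can lock fast by (E4), contrary to \eqref{eq:nofast}. Hence $v_1,\dots,v_m$ is a clique.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The parameters have $O(N)$ bits, so $1-\gamma_N\ge2^{-O(N)}$ and $\log(a/b)=O(N)$. We may therefore take $M=2^{O(m)}$ in Proposition \ref{prop:red}. A NE exists by Lemma \ref{lem:trigger}, and its capture time decides \textsc{Multicolored Clique}. We have
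\[
N=m+1,\qquad \log d=\Theta(m),\qquad L=2^{O(m)}|V(H)|^{O(1)}.
\]
This gives W[1]-hardness and the first two bounds.

For the third, we use the usual grouping of clauses. Split a 3-CNF formula with $n$ clauses into at most $\lceil\sqrt n\rceil$ groups of at most $\lceil\sqrt n\rceil$ clauses. For each group form a part consisting of the assignments to its variables that satisfy it. If a part is empty, the formula is unsatisfiable. Otherwise join consistent assignments from different parts, and add a universal vertex as $V_1$. The resulting graph $H$ has a multicolored clique iff the formula is satisfiable. Here $m=O(\sqrt n)$ and $|V(H)|=2^{O(\sqrt n)}$, so $L=2^{O(\sqrt n)}$. An algorithm with running time $L^{o(\log L)}$ would thus solve 3-SAT in time $2^{o(n)}$.
\end{proof}

\section{Conclusion}

We asked whether finding a pure equilibrium of SCAR requires the exponential work of the trigger construction. Table \ref{tab} collects the answers.

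\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
$\varepsilon$ & $G$ & Upper bound & Excluded under ETH\\ \hline
$\varepsilon=0$ & arbitrary & $O(N^3|V|^4)$ operations & \\ \hline
$\varepsilon>0$ & arbitrary & $|V|^{O(N)}L^{O(1)}$ & $f(N)L^{o(N)}$\\ \hline
$\varepsilon>0$ & roomy & $L^{O(\log L)}$ & $L^{o(\log L)}$\\ \hline
$\varepsilon>0$ & roomy, diameter $d$ & $L^{O(\log 2d)}$ & $f(d)L^{o(\log d)}$\\ \hline
\end{tabular}
\caption{Time needed to find a pure NE of $\Gamma_N(G|s_0,\gamma,\varepsilon)$.}\label{tab}
\end{table}

The dividing line is whether a cop profits from a colleague's capture. If he does not, an equilibrium needs to keep track of only two cops. If he does, the chase can be handed from cop to cop. On roomy graphs it then suffices to keep track of $O(\log 2d)$ cops, and our construction forces that many to carry information.

We have not proved a quasi-polynomial upper bound for $\varepsilon>0$ on arbitrary graphs. There a robber-friendly cop may occupy the very vertex the robber needs, and the proof of Lemma \ref{lem:threat} breaks down. Whether this obstruction makes the problem NP-hard remains open, as does the extension of Theorem \ref{thm:lower} to mixed equilibria.

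\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:trigger}]
We follow the construction of \cite{TR,KK1}. List the $Q$ reachable states. For each player, consider the zero-sum game on these states in which he maximizes his payoff and the others jointly minimize it. Both sides have pure positional strategies that are optimal from every state, and any moves attaining the optimum in the optimality equations form such strategies \cite{FV}.

All payoffs in this game have the same sign. Consider the side that maximizes their absolute value. From a state of nonzero value, its optimal strategy forces capture within $Q$ moves, since otherwise the other side could repeat a cycle forever. So the values do not change if the game is cut off after $Q$ moves with payoff $0$. They are therefore found by $Q$ steps of backward induction, on rationals of length polynomial in $Q$ and $L$.

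Let each player follow his optimal strategy in his own auxiliary game until somebody deviates. From then on, let the others follow their optimal strategy in the auxiliary game of the deviator. At any state of the resulting play, a player gets at most his value by deviating and at least his value by conforming. So this profile is a NE. Its play is generated by positional strategies, so $Q$ steps of simulation determine its capture time.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} M. Aigner and M. Fromme, A game of cops and robbers, \emph{Discrete Appl. Math.} 8 (1984), 1--12.

\bibitem{Borgs} C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni and C. Papadimitriou, The myth of the folk theorem, \emph{Proc. STOC} 2008.

\bibitem{BPU} S. Brandt, S. Pettie and J. Uitto, Fine-grained lower bounds on cops and robbers, \emph{Proc. ESA} 2018.

\bibitem{CHKX} J. Chen, X. Huang, I. A. Kanj and G. Xia, Strong computational lower bounds via parameterized complexity, \emph{J. Comput. System Sci.} 72 (2006), 1346--1367.

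\bibitem{Cygan} M. Cygan et al., \emph{Parameterized Algorithms}, Springer, 2015.

\bibitem{DS} P. Dietz and D. Sleator, Two algorithms for maintaining order in a list, \emph{Proc. STOC} 1987.

\bibitem{ERS} P. Erd\H{o}s, A. R\'enyi and V. T. S\'os, On a problem of graph theory, \emph{Studia Sci. Math. Hungar.} 1 (1966), 215--235.

\bibitem{FV} J. Filar and K. Vrieze, \emph{Competitive Markov Decision Processes}, Springer, 1997.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001), 512--530.

\bibitem{JMS} Y. Jin, V. Muthukumar and A. Sidford, The complexity of infinite-horizon general-sum stochastic games, arXiv:2204.04186.

\bibitem{Kin} W. B. Kinnersley, Cops and Robbers is EXPTIME-complete, \emph{J. Combin. Theory Ser. B} 111 (2015), 201--220.

\bibitem{KK1} G. Konstantinidis and Ath. Kehagias, Selfish cops and active robber: multi-player pursuit evasion on graphs, arXiv:1703.07695.

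\bibitem{KK2} G. Konstantinidis and Ath. Kehagias, On positionality of trigger strategies Nash equilibria in SCAR, arXiv:1910.12763.

\bibitem{Mam} M. Mamino, On the computational complexity of a game of cops and robbers, \emph{Theoret. Comput. Sci.} 477 (2013), 48--56.

\bibitem{NW} R. Nowakowski and P. Winkler, Vertex-to-vertex pursuit in a graph, \emph{Discrete Math.} 43 (1983), 235--239.

\bibitem{TR} F. Thuijsman and T. E. S. Raghavan, Perfect information stochastic games and related classes, \emph{Internat. J. Game Theory} 26 (1997), 403--408.

\end{thebibliography}

\end{document}
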